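# Constrained Density Control over Gaussian Mixture Policies: An Exact Semidefinite Program and a Sharp Threshold on the Number of Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we steer a noise-free discrete-time linear system with $n$ states from a Gaussian mixture model (GMM) with $r$ components toward one with $t$ components, under $L$ bounds on expected stagewise quadratic costs. We optimize over the policies under which the initial and terminal states are jointly a GMM. Balci and Bakolas reduced the version with exact terminal matching and no cost bounds to a linear program. They reduced three further versions to non-convex bilinear programs with a prescribed number $q$ of terminal components. We prove that one semidefinite program gives the global optimum of every version once

$$q\ \ge\ q^\star:=r+t-1+\min\{L,\,n^2-1\}.$$

For each of the three bilinear versions, this threshold is sharp for every $n\ge2$ and every horizon. Deciding whether given cost levels can be met, up to a tolerance written in binary, takes polynomial time at $q^\star$ and is NP-hard at $q^\star-1$. For the previously suggested choice $q=\max\{r,t\}$, the optimal value is NP-hard to approximate within any constant factor. With additive Gaussian noise and mixtures of affine policies, a larger semidefinite program is exact and $r+t-1+L$ components suffice.

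## I. Introduction

In this paper, we determine when the constrained multi-modal density steering problems of Balci and Bakolas [1] can be solved to global optimality. In these problems, a controller assigns the initial state at random to one of finitely many affine control laws, so that the state remains a GMM. The terminal error is measured by the GMM-Wasserstein distance [3], [4].

Suppose first that the terminal distribution is prescribed and nothing else is constrained. Then each pair of components can be steered separately, and a linear program (LP) selects the mixing weights [1, Theorem 1]. With a terminal penalty or a cost budget, the weights multiply the other unknowns. Theorems 2–4 of [1] therefore give bilinear programs, which are treated by block coordinate descent without a global guarantee. The number $q$ of terminal components is fixed in advance, and $q=\max\{r,t\}$ is suggested on empirical grounds. We show that the difficulty comes entirely from this cap on $q$.

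***Literature Review:*** The LP reduction first appeared in [2]. Rapakoulias, Liu and Tsiotras [9] obtained Markov policies with the same control cost and allowed Gaussian noise. Sivaramakrishnan, Pilipovsky and Phillips [10] allowed previewed mixture noise. Both works solve the pairwise problems first and an LP afterwards, which requires that no budget be shared among pairs. Chance constraints, which we do not treat, were studied in [7] for a Gaussian target and in [8] for mean-field systems. The latter work also arrives at a bilinear program solved by alternation. To our knowledge, the programs of [1] remain the best available formulations of the problems considered here.

Several of our tools have precedents.

- Lossless semidefinite programs (SDPs) for steering a single Gaussian are given in [5], [6]. Proposition 1 is a variant of those results.
- The use of identifiability to describe GMM couplings is from [4].
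- Reducing linear-quadratic steering to static transport is standard [15].
- Weighting variables by probabilities, and paying one extra randomization per constraint, are classical for constrained Markov decision processes [13].
- The set of cross-moment matrices of couplings was used for the Gromov–Wasserstein problem in [14].
- Testing a transportation problem for degeneracy is NP-complete [12], and Theorem 3 builds on that idea. Sparse barycenters of three planar measures are also NP-hard to find [11].

***Main Contributions:*** We work with noise-free dynamics, stagewise quadratic costs, and all policies under which $(x_0,x_N)$ is a GMM. This class contains the policies of [1] for every $q$. We do not claim optimality outside it.

First, we replace the four reductions of [1] by one exact SDP (Theorem 1). It admits any number of budgets and needs neither controllability nor invertible dynamics. The optimum is attained with at most $q^\star$ affine branches, all generated by one gain matrix. In particular, $r+t+n^2-2$ branches suffice regardless of the horizon and the number of budgets.

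Second, we show that $q^\star$ is sharp for the three bilinear problems of [1], for every $n\ge2$ and every horizon. With one component fewer the optimum can be lost, and a test that took polynomial time becomes NP-hard (Corollary 2 and Theorem 2). At $q=\max\{r,t\}$ the loss can be an arbitrarily large factor, and constant-factor approximation is NP-hard (Theorem 3).

Finally, we extend the convex reduction to additive Gaussian noise, for mixtures of affine policies and with the bound $r+t-1+L$ (Proposition 4).

***Organization of the Paper:*** Section II states the problem. Section III proves a covariance steering result, and Section IV describes the policies. Section V derives the SDP and the threshold, and Section VI proves the lower bounds. Section VII solves an example exactly, and Section VIII concludes.

## II. Problem Formulation

**Notation:** We write $\|x\|_Q^2=x^{\mathsf T}Qx$ and $\langle X,Y\rangle=\operatorname{tr}(X^{\mathsf T}Y)$. The pseudoinverse and nuclear norm of $X$ are $X^\dagger$ and $\|X\|_*$. Semicolons denote vertical concatenation, and $\mathbf e_k$ is the $k$th coordinate vector. For probability vectors $p,p'$, the set $\Theta(p,p')$ consists of the nonnegative matrices with row sums $p$ and column sums $p'$.

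**Preliminaries:** A GMM is a finite mixture of possibly degenerate Gaussians. Its distinct components and their weights are uniquely determined by its law [16]. The degenerate case follows from the nondegenerate one by convolution with $\mathcal N(0,I)$.

**Definition 1** ([3], [4])**.** For GMMs $\rho=\sum_ip_i\rho_i$ and $\rho'=\sum_jp'_j\rho'_j$, let

$$W_{\rm GMM}^2(\rho,\rho')=\min_{\chi\in\Theta(p,p')}\sum_{i,j}\chi_{ij}W_2^2(\rho_i,\rho'_j),$$

where $W_2$ is the quadratic Wasserstein distance.

**Problem Setup:** The system is

$$x_{k+1}=A_kx_k+B_ku_k,\qquad k=0,\dots,N-1,\tag{1}$$

with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$ and $U=[u_0;\dots;u_{N-1}]$. The initial and desired laws are

$$\rho_0=\sum_{i=1}^rp_i^0\,\mathcal N(\mu_i^0,\Sigma_i^0),\qquad \rho_d=\sum_{j=1}^tp_j^d\,\mathcal N(\mu_j^d,\Sigma_j^d).$$

Each has positive weights, distinct components and positive definite covariances. We write $\Theta=\Theta(p^0,p^d)$ and denote the law of $x_N$ by $\rho_N$.

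Let $\Pi_\infty$ be the set of causal randomized policies with square-integrable inputs under which $(x_0,x_N)$ is a GMM. Let $\Pi_q\subset\Pi_\infty$ consist of those for which $\rho_N$ has at most $q$ components. For $\ell=0,\dots,L$, define

$$F_\ell(\pi)=\mathbb E\Big[\sum_{k=0}^{N-1}\alpha_{\ell k}\|u_k\|_{R_k}^2+\sum_{k=0}^{N}\|x_k-x'_{\ell k}\|^2_{Q_{\ell k}}\Big]+\omega_\ell W^2_{\rm GMM}(\rho_N,\rho_d),\tag{2}$$

where the reference points $x'_{\ell k}$ are given. The following assumption holds throughout.

**Assumption 1.** We have $R_k\succ0$, $Q_{\ell k}\succeq0$ and $\alpha_{\ell k},\omega_\ell\ge0$. Moreover, $\sum_\ell\alpha_{\ell k}>0$ for every $k$.

**Problem 1** (Constrained GMM Steering)**.** Given $q$ and $\kappa_1,\dots,\kappa_L$, minimize $F_0(\pi)$ over $\pi\in\Pi_q$ subject to $F_\ell(\pi)\le\kappa_\ell$ for $\ell=1,\dots,L$.

Put $J_k=\|u_k\|^2_{R_k}+\|x_k-x_k'\|^2_{Q_k}$ and $J=\sum_{k<N}J_k+\|x_N-x_N'\|_{Q_N}^2$. The four problems of [1] are the following special cases.

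| Problem | Objective | Constraints | $L$ |
|---|---|---|---|
| hard-constrained | $\mathbb E[J]$ | $W_{\rm GMM}^2\le0$ | $1$ |
| soft-constrained | $\mathbb E[J]+\kappa W_{\rm GMM}^2$ | none | $0$ |
| total-cost | $W_{\rm GMM}^2$ | $\mathbb E[J]\le\kappa_1$ | $1$ |
| step-cost | $W_{\rm GMM}^2$ | $\mathbb E[J_k]\le\kappa_{k+1}$, $k<N$ | $N$ |

We will use an auxiliary vector $y\in\mathbb R^n$, which represents a sample of $\rho_d$. Let $\phi_\ell(x_0,U,y)$ be the expression inside the expectation in (2) plus $\omega_\ell\|x_N-y\|^2$. With $z=[1;x_0;y]$, eliminating the states through (1) gives

$$\phi_\ell=[z;U]^{\mathsf T}H_\ell\,[z;U],\qquad H_\ell\succeq0.$$

## III. Covariance Steering with Several Costs

This section shows that $n$ Gaussian coordinates are enough to reproduce given means and covariances without increasing any of the costs.

**Lemma 1.** *Let $X,X_+\in\mathbb R^{n\times n}$ and suppose that*

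$$\begin{bmatrix}XX^{\mathsf T}&C^{\mathsf T}\\C&X_+X_+^{\mathsf T}\end{bmatrix}\succeq0.$$

*Then $C$ is a convex combination of finitely many matrices $X_+OX^{\mathsf T}$ with $O$ orthogonal.*

*Proof.* By the generalized Schur complement, $C=X_+TX^{\mathsf T}$ for some $T$ of operator norm at most one. Take a singular value decomposition of $T$, and write its vector of singular values as a convex combination of vertices of $[-1,1]^n$. ∎

**Proposition 1.** *Let $(x_0,U,y)$ be square integrable. There is an affine function $(\tilde x_0,\tilde U,\tilde y)$ of a single $\xi\sim\mathcal N(0,I_n)$ such that $\tilde x_0$ and $\tilde y$ have the means and covariances of $x_0$ and $y$, respectively, and*

$$\mathbb E[\phi_\ell(\tilde x_0,\tilde U,\tilde y)]\le\mathbb E[\phi_\ell(x_0,U,y)]\quad\text{for all }\ell.$$

*Proof.* Treat $x_{N+1}:=y$ as one more state, with $A_N=B_N=R_N=I_n$ and $u_N=y-x_N$. It suffices to preserve the mean and covariance of every state without increasing any $\mathbb E\|u_k\|_{R_k}^2$.

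Set $\tilde x_0=\mathbb E x_0+\operatorname{Cov}(x_0)^{1/2}\xi$. Suppose inductively that $\tilde x_k=\mathbb Ex_k+X\xi$ with $XX^{\mathsf T}=\operatorname{Cov}(x_k)$, and let $X_+=\operatorname{Cov}(x_{k+1})^{1/2}$. Lemma 1 gives

$$\operatorname{Cov}(x_{k+1},x_k)=\sum_a\beta_aX_+O_aX^{\mathsf T},$$

with positive weights $\beta_a$ that sum to one. The matrices $E_a=X_+O_a-A_kX$ satisfy

$$\sum_a\beta_aE_aE_a^{\mathsf T}=\operatorname{Cov}(x_{k+1}-A_kx_k)=B_k\operatorname{Cov}(u_k)B_k^{\mathsf T}.\tag{3}$$

Hence the range of each $E_a$ lies in the range of $B_k$.

Let $B^\#=R_k^{-1/2}(B_kR_k^{-1/2})^\dagger$. Then $B_kB^\#E_a=E_a$, and $\|B^\#B_ku\|_{R_k}\le\|u\|_{R_k}$ for all $u$. By (3),

$$\sum_a\beta_a\,\mathbb E\|B^\#E_a\xi\|_{R_k}^2\le\mathbb E\|u_k-\mathbb Eu_k\|^2_{R_k}.$$

Choose an index $a$ with the smallest expectation on the left, and set $\tilde u_k=\mathbb Eu_k+B^\#E_a\xi$. This input costs no more than $u_k$. It gives $\tilde x_{k+1}=\mathbb Ex_{k+1}+X_+O_a\xi$, which completes the induction. ∎

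## IV. GMM Steering Policies

We first attach component labels to an arbitrary policy in $\Pi_\infty$. All of our lower bounds start from these labels.

**Proposition 2.** *Let $\pi\in\Pi_\infty$. On an enlarged probability space there are a random vector $y$ and random indices $(\mathsf i,\mathsf e,\mathsf j)$ with the following properties.*

1. *Given $(\mathsf i,\mathsf e,\mathsf j)=(i,e,j)$, the laws of $x_0$, $x_N$ and $y$ are component $i$ of $\rho_0$, component $e$ of $\rho_N$ and component $j$ of $\rho_d$, respectively.*
2. *The matrix $\theta_{ij}=\mathbb P(\mathsf i=i,\mathsf j=j)$ belongs to $\Theta$.*
3. *We have $\mathbb E\|x_N-y\|^2=W^2_{\rm GMM}(\rho_N,\rho_d)$, and hence $\mathbb E[\phi_\ell]=F_\ell(\pi)$ for all $\ell$.*

*Proof.* Adjoin a component label $\mathsf c$ of the GMM $(x_0,x_N)$. By identifiability, the laws of $x_0$ and $x_N$ given $\mathsf c$ are components $\mathsf i$ of $\rho_0$ and $\mathsf e$ of $\rho_N$. For the same reason, $\mathsf i$ and $\mathsf e$ are distributed according to the weights $p^0$ and $p^N$ of these mixtures.

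Let $\chi$ attain $W_{\rm GMM}^2(\rho_N,\rho_d)$. Using fresh randomness, draw $\mathsf j=j$ with probability $\chi_{\mathsf ej}/p^N_{\mathsf e}$. Then draw $y$ from its conditional law given $x_N$ under a $W_2$-optimal coupling of components $\mathsf e$ and $\mathsf j$. The three properties hold by construction. ∎

Next we describe the policies that will attain the optimum. A *branch policy* has finitely many branches $a$. Each has an initial index $i(a)$ and a weight $\beta_a\ge0$, with $\sum_{a:\,i(a)=i}\beta_a=p_i^0$. At time zero the controller selects

$$U=\bar U_a+\mathbf L_a(x_0-\mu^0_{i(a)})\quad\text{with probability}\quad\frac{\beta_a\,\mathcal N(x_0;\mu^0_{i(a)},\Sigma^0_{i(a)})}{\rho_0(x_0)}.\tag{4}$$

Given the branch, $(x_0,x_N)$ is Gaussian. A policy with at most $q$ branches of positive weight therefore lies in $\Pi_q$.

**Remark 1.** The policies of [1] are the branch policies, and the bilinear programs there search over such policies with $q$ terminal components. We prove upper bounds with branch policies and lower bounds for all of $\Pi_q$. Both therefore apply to the setting of [1].

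An *atom* is a triple $a=(i,j,O)$ with $O\in\mathbb R^{n\times n}$ orthogonal. It defines

$$y_a(x_0)=\mu_j^d+(\Sigma_j^d)^{1/2}O(\Sigma_i^0)^{-1/2}(x_0-\mu_i^0),\qquad S_a=\mu_j^d\mu_i^{0\mathsf T}+(\Sigma_j^d)^{1/2}O(\Sigma_i^0)^{1/2}.$$

Nonnegative weights $\beta$ on a finite set of atoms are *admissible* if their $i$-marginal is $p^0$ and their $j$-marginal is $p^d$. These equations have rank at most $r+t-1$. Put $S(\beta)=\sum_a\beta_aS_a$.

For any coupling of $x_0\sim\rho_0$ and $y\sim\rho_d$, the matrix $\mathbb E[zz^{\mathsf T}]$ depends only on $S=\mathbb E[yx_0^{\mathsf T}]$. It equals

$$Z(S)=\begin{bmatrix}1&\mathbb Ex_0^{\mathsf T}&\mathbb Ey^{\mathsf T}\\ \mathbb Ex_0&\mathbb E[x_0x_0^{\mathsf T}]&S^{\mathsf T}\\ \mathbb Ey&S&\mathbb E[yy^{\mathsf T}]\end{bmatrix}.$$

**Proposition 3.** *Let $\beta$ be admissible and $K\in\mathbb R^{mN\times(2n+1)}$. Let $\pi(\beta,K)$ be the branch policy that applies $U=K[1;x_0;y_a(x_0)]$ on branch $a$. Then $Z(S(\beta))\succeq0$ and*

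$$F_\ell(\pi(\beta,K))\le f_\ell(S(\beta),K),\qquad\text{where}\quad f_\ell(S,K):=\big\langle H_\ell,\ [I;K]\,Z(S)\,[I;K]^{\mathsf T}\big\rangle.$$

*Proof.* Set $y=y_a(x_0)$ on branch $a$. Then $y\sim\rho_d$ and $\mathbb E[zz^{\mathsf T}]=Z(S(\beta))$, so $\mathbb E[\phi_\ell]=f_\ell(S(\beta),K)$. On each branch, $(x_N,y)$ couples a component of $\rho_N$ with a component of $\rho_d$. Definition 1 then gives $W_{\rm GMM}^2(\rho_N,\rho_d)\le\mathbb E\|x_N-y\|^2$. ∎

## V. Convex Formulations of GMM Steering Problems

### A. Reduction to a Semidefinite Program

In Proposition 3, the weights interact with the gain only through the $n\times n$ matrix $S$. This leads to the following SDP in the variables $\theta$, $\{C_{ij}\}$, $Y$ and $M$:

$$\min\ \langle H_0,\Omega\rangle\quad\text{s.t.}\quad\langle H_\ell,\Omega\rangle\le\kappa_\ell,\quad\ell=1,\dots,L,\tag{5a}$$

$$\Omega=\begin{bmatrix}Z(S)&Y^{\mathsf T}\\Y&M\end{bmatrix}\succeq0,\qquad S=\sum_{i,j}\big(\theta_{ij}\mu_j^d\mu_i^{0\mathsf T}+C_{ij}\big),\tag{5b}$$

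$$\theta\in\Theta,\qquad\begin{bmatrix}\theta_{ij}\Sigma_i^0&C_{ij}^{\mathsf T}\\C_{ij}&\theta_{ij}\Sigma_j^d\end{bmatrix}\succeq0\quad\text{for all }i,j.\tag{5c}$$

**Theorem 1.** *Consider system (1) under Assumption 1, and let*

$$q^\star=r+t-1+\min\{L,n^2-1\}\le q\le\infty.$$

*Then Problem 1 is feasible if and only if (5) is feasible. In that case both minima are attained and are equal. Some optimal policy has the form $\pi(\beta,K)$ and has at most $q^\star$ branches.*

*Proof.* **Step 1: the SDP is a lower bound.** Let $\pi\in\Pi_\infty$ be feasible. Take $y$, the labels and $\theta$ from Proposition 2, and set

$$C_{ij}=\mathbb E\big[\mathbf 1_{\{\mathsf i=i,\mathsf j=j\}}(y-\mu_j^d)(x_0-\mu_i^0)^{\mathsf T}\big],\qquad\Omega=\mathbb E\big[[z;U][z;U]^{\mathsf T}\big].$$

The matrices in (5b) and (5c) are second-moment matrices, and $\langle H_\ell,\Omega\rangle=F_\ell(\pi)$. Thus (5) has a feasible point of value $F_0(\pi)$.

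**Step 2: the bound is attained.** Assume from now on that (5) is feasible. By Assumption 1, there is $c>0$ such that

$$\sum_{\ell=0}^L\langle H_\ell,\Omega\rangle\ge c\operatorname{tr}M\quad\text{whenever }\Omega\succeq0.\tag{6}$$

The sublevel sets of (5) are therefore compact. Fix a minimizer, and denote its value by $\kappa_0$.

If $\theta_{ij}=0$, then $C_{ij}=0$. For every other pair, apply Lemma 1 to $C_{ij}/\theta_{ij}$. This gives a finite set $\mathcal A$ of atoms and admissible weights $\beta$ with $S(\beta)=S$.

Put $K=YZ(S)^\dagger$. By the Schur complement, $\Omega\succeq[I;K]Z(S)[I;K]^{\mathsf T}$. Since $H_\ell\succeq0$,

$$f_\ell(S,K)\le\kappa_\ell,\qquad\ell=0,\dots,L.\tag{7}$$

By Proposition 3 and Step 1, $\pi(\beta,K)$ is optimal in $\Pi_\infty$. It remains to reduce the number of branches.

**Step 3: $r+t-1+L$ branches suffice.** Keep $K$ fixed. Minimize $f_0(S(\beta'),K)$ over admissible $\beta'$ on $\mathcal A$, subject to $f_\ell(S(\beta'),K)\le\kappa_\ell$ for $\ell\ge1$. This is an LP over a polytope, and its value is at most $\kappa_0$ by (7). An optimal vertex has at most $r+t-1+L$ positive entries. By Proposition 3, it defines an optimal policy.

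**Step 4: $r+t-1+(n^2-1)$ branches suffice.** Let $\mathcal S\subset\mathbb R^{n\times n}$ be the polytope of all $S(\beta')$ with $\beta'$ admissible on $\mathcal A$. We first move $S$ to the boundary of $\mathcal S$.

Apply Proposition 1 to the vector $(x_0,U,y)$ generated by $\pi(\beta,K)$. The second-moment matrix $\tilde\Omega$ of $[\tilde z;\tilde U]$ satisfies $\langle H_\ell,\tilde\Omega\rangle\le\kappa_\ell$ for all $\ell\ge0$. Its leading block is $Z(\tilde S)$ for some $\tilde S$. This block has order $2n+1$ and rank at most $n+1$, so it is singular.

We claim that $\tilde S$ is not an interior point of $\mathcal S$ in $\mathbb R^{n\times n}$. The matrix $S_0=\mathbb Ey\,\mathbb Ex_0^{\mathsf T}$ has $Z(S_0)\succ0$. If $\tilde S$ were interior, then $S_1=\tilde S+\eta(\tilde S-S_0)$ would lie in $\mathcal S$ for some $\eta>0$. We would then have

$$(1+\eta)Z(\tilde S)=Z(S_1)+\eta Z(S_0)\succ0,$$

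which is a contradiction.

The segment from $S\in\mathcal S$ to $\tilde S$ therefore contains a boundary point $\hat S$ of $\mathcal S$. The corresponding convex combination of $\Omega$ and $\tilde\Omega$ is positive semidefinite, has leading block $Z(\hat S)$, and meets all $L+1$ bounds. As in Step 2, it yields a gain $\hat K$ with $f_\ell(\hat S,\hat K)\le\kappa_\ell$ for all $\ell\ge0$.

Choose $E\ne0$ such that $\hat S$ maximizes $\langle E,\cdot\rangle$ on $\mathcal S$. Maximize $\langle E,S(\beta')\rangle$ over admissible $\beta'$ on $\mathcal A$, subject to $S(\beta')-\hat S\in\mathbb RE$. The last condition consists of $n^2-1$ linear equations, and every maximizer has $S(\beta')=\hat S$. An optimal vertex $\hat\beta$ has at most $r+t-1+(n^2-1)$ positive entries, and $\pi(\hat\beta,\hat K)$ is optimal.

Steps 3 and 4 together give an optimal policy in $\Pi_{q^\star}\subseteq\Pi_q$. ∎

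**Remark 2.** Program (5) has $rt$ matrix inequalities of order $2n$ and one of order $1+2n+mN$, and it is solved once. The step-cost program of [1] contains $rq$ matrix inequalities of order $n+mN$ in every descent iteration.

### B. The Soft-Constrained Problem and Polynomial-Time Solvability

Without budgets, an LP suffices. Partition $H_0$ according to $(z,U)$, and set

$$K^\circ=-H_{UU}^{-1}H_{Uz},\qquad\bar H=H_{zz}+H_{zU}K^\circ.$$

Partition $\bar H$ according to $(1,x,y)$.

**Corollary 1.** *If $L=0$ and $q\ge r+t-1$, the value of Problem 1 is $\min_{\theta\in\Theta}\langle\mathbf C,\theta\rangle$, where*

$$\mathbf C_{ij}=\big\|[1;\mu_i^0;\mu_j^d]\big\|^2_{\bar H}+\operatorname{tr}(\bar H_{xx}\Sigma_i^0)+\operatorname{tr}(\bar H_{yy}\Sigma_j^d)-2\big\|(\Sigma_j^d)^{1/2}\bar H_{yx}(\Sigma_i^0)^{1/2}\big\|_*.$$

*Proof.* By Proposition 3 and (7), the value is the minimum of $f_0(S(\beta),K)$ over all atoms, admissible weights and gains. The input $U=K^\circ z$ minimizes $\phi_0$ pointwise, with minimum $\|z\|_{\bar H}^2$. On the atom $(i,j,O)$, the mean of this minimum equals the first three terms of $\mathbf C_{ij}$ plus $2\langle(\Sigma_j^d)^{1/2}\bar H_{yx}(\Sigma_i^0)^{1/2},O\rangle$. Minimizing over orthogonal $O$ gives the last term. ∎

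To compare the two sides of the threshold, we use the same computational task on both.

**Problem 2** (Cost Test)**.** The input consists of rational data for Problem 1, a rational level $\kappa_0$ and a rational tolerance $\epsilon>0$, all in binary.

- Answer YES if some $\pi\in\Pi_q$ has $F_\ell(\pi)\le\kappa_\ell$ for all $\ell=0,\dots,L$.
- Answer NO if no $\pi\in\Pi_q$ has $F_\ell(\pi)\le\kappa_\ell+\epsilon$ for all $\ell=0,\dots,L$.

In the remaining case either answer is accepted.

**Corollary 2.** *For $q\ge q^\star$, Problem 2 is solvable in polynomial time.*

*Proof.* By Theorem 1, it suffices to minimize $\max_{\ell\ge0}(\langle H_\ell,\Omega\rangle-\kappa_\ell)$ over (5b)–(5c) to accuracy $\epsilon/3$. Choose $c$ in (6) rational and of polynomial bit length. We may add the constraint

$$\operatorname{tr}M\le2mN+\sum_\ell(|\kappa_\ell|+\epsilon)/c,$$

since it removes no point of value at most $\epsilon$. Parametrize $\Theta$ by $(r-1)(t-1)$ entries.

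The point $\theta=p^0p^{d\mathsf T}$, $C_{ij}=0$, $Y=0$, $M=I$ is rational and satisfies every inequality strictly. The feasible set therefore lies between two balls centered at this point whose radii have polynomial bit length. Membership can be tested in polynomial time. On such a set, the ellipsoid method minimizes a polynomial-time computable convex function to any accuracy given in binary in polynomial time [17, Theorem 4.3.13]. ∎

### C. Additive Gaussian Noise

In this subsection only, add a term $w_k\sim\mathcal N(0,W_k)$ to (1). The $w_k$ are independent of each other and of $x_0$. We extend (4) by adding $\mathbf F_a\mathbf w+\zeta$ to $U$, where $\mathbf w=[w_0;\dots;w_{N-1}]$ and $\mathbf F_a$ is strictly block lower triangular. Given the branch, $\zeta$ is a centered Gaussian vector independent of $(x_0,\mathbf w)$.

**Proposition 4.** *Over these policies, with any finite number of branches, minimizing $F_0$ subject to $F_\ell\le\kappa_\ell$ is equivalent to an SDP. If the problem is feasible, its minimum is attained with at most $r+t-1+L$ branches.*

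*Proof.* Each $\phi_\ell$ is now a positive semidefinite form $H_\ell$ in $\psi=[1;x_0;\mathbf w;y;U]$. Take as variables $\theta\in\Theta$ and matrices $\Omega_{ij}\succeq0$ indexed like $\psi\psi^{\mathsf T}$, and use (5a) with $\Omega=\sum_{i,j}\Omega_{ij}$. Impose three linear conditions on each $\Omega_{ij}$.

- Its $(1,x_0,\mathbf w)$ block is $\theta_{ij}$ times the second-moment matrix of $[1;x_0;\mathbf w]$ under initial component $i$.
- Its $(1,y)$ block is $\theta_{ij}$ times the second-moment matrix of $[1;y]$ under desired component $j$.
- Its $(u_k,w_s)$ blocks vanish for $s\ge k$.

Given a feasible policy, repeat the proof of Proposition 2 with the branch as $\mathsf c$. Given the branch, $\mathsf j$ is independent of $(x_0,\mathbf w,U)$. Hence $\Omega_{ij}=\mathbb E[\mathbf 1_{\{\mathsf i=i,\mathsf j=j\}}\psi\psi^{\mathsf T}]$ is feasible and has the same costs.

Conversely, a feasible SDP has a minimizer by the argument at (6). For each $\theta_{ij}>0$, take a Gaussian vector $\psi$ with second moments $\Omega_{ij}/\theta_{ij}$, and regress $U$ on $(1,x_0,\mathbf w)$. The residual is an independent Gaussian vector. The coefficient of $w_s$ in $u_k$ is $\operatorname{Cov}(u_k,w_s)W_s^\dagger$, which vanishes for $s\ge k$.

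This defines a causal branch, together with a coupling of its terminal law to desired component $j$. The resulting policy has $F_\ell\le\langle H_\ell,\Omega\rangle$. Finally, freeze these branches and reoptimize their weights as in Step 3 of Theorem 1. ∎

## VI. Lower Bounds on the Number of Components

We return to the noise-free system. Both reductions start from the NP-complete problem PARTITION [19]: given positive integers $g_1,g_2,\dots$ with sum $g$, decide whether some of them sum to $g/2$.

### A. One Component Below the Threshold

**Theorem 2.** *Fix $n\ge2$ and $N\ge1$, and let $m=n$. For each of the soft-constrained, total-cost and step-cost problems, Problem 2 with $q=q^\star-1$ is NP-hard, even for controllable systems. Each of these problems also has instances whose optimal value over $\Pi_{q^\star-1}$ strictly exceeds the value over $\Pi_{q^\star}$.*

The soft-constrained case is proved in Section VI-B. In the other two cases, $\phi_0=\|x_N-y\|^2$, and $\phi_1,\dots,\phi_L$ are either $J$ or $J_0,\dots,J_{N-1}$. Put $\nu=\min\{L,n^2-1\}\ge1$. Set $Q_N=0$ and all reference points to zero.

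The sum $\phi=\sum_\ell\phi_\ell$ is strictly convex in $U$. Let $U^\circ(x,y)$ be its minimizer when $x_0=x$, and define

$$c_\ell(x,y)=\phi_\ell(x,U^\circ(x,y),y).$$

Each $c_\ell$ is a positive semidefinite quadratic form. Write its mixed term as $-2y^{\mathsf T}G_\ell x$, and let $G=\sum_\ell G_\ell$. For some $\mathbf M\succ0$,

$$\phi=\|U-U^\circ(x_0,y)\|^2_{\mathbf M}+\sum_\ell c_\ell(x_0,y).\tag{8}$$

We need a system for which the matrices $G_\ell$ are as independent as possible.

**Lemma 2.** *There are a controllable rational system and rational weights $R_k\succ0$, $Q_k\succeq0$ such that:*

1. *$G$ is invertible;*
2. *$G_0,\dots,G_L$ span a space of dimension $\nu+1$;*
3. *the terminal state under $U^\circ(x,y)$ is $Gx+Vy$ with $V\succ0$.*

*Proof.* Let $D=\operatorname{diag}(1,\dots,n)$. The map $(\Gamma,P)\mapsto\Gamma-DP$ sends pairs of symmetric matrices onto $\mathbb R^{n\times n}$, because the skew part of $DP$ has entries $(a-b)P_{ab}/2$. The images of rational positive definite pairs therefore span $\mathbb R^{n\times n}$. Choose such pairs $(\Gamma_k,P_k)$ for $1\le k<N$ so that

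$$I,\quad D,\quad\Gamma_1-DP_1,\quad\dots,\quad\Gamma_{N-1}-DP_{N-1}\tag{9}$$

span a space of dimension $\min\{N+1,n^2\}$.

Set $A_k=I$, $B_0=I$, $R_0=D^{-1}$, $Q_0=0$ and $\Gamma_0=D$. For $1\le k<N$ and a parameter $\eta>0$, set

$$B_k=\eta I,\qquad R_k=\eta\Gamma_k^{-1},\qquad Q_k=\eta P_k.$$

The minimizer $U^\circ$ solves the stationarity equations

$$u_k=\Gamma_k\Big(y-x_N-\eta\sum_{s=k+1}^{N-1}P_sx_s\Big),\qquad0\le k<N.$$

Write $\hat x=(I+D)^{-1}x$ and $\hat y=(I+D)^{-1}y$. At $\eta=0$ these linear equations have the unique solution

$$u_k=\Gamma_k(\hat y-\hat x),\qquad x_1=\dots=x_N=\hat x+D\hat y,$$

and $U^\circ$ converges to it as $\eta\to0$. The mixed terms of $\|x_N-y\|^2$, $J_0$ and $J_k/\eta$ for $k\ge1$ thus converge to $-2\hat y^{\mathsf T}X\hat x$, where $X$ runs through (9).

For the total-cost problem the two limits are $X=I$ and $X=D$, which are linearly independent. In both problems, $G\to(I+D)^{-1}$. Claims 1 and 2 therefore hold for every small rational $\eta>0$.

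For claim 3, the envelope identity $\nabla_y\sum_\ell c_\ell=2(y-x_N)$ shows that the coefficient of $x$ in $x_N$ is $G$. Writing $x_N=x+\mathbf BU$, the coefficient of $y$ is $V=\mathbf B\mathbf M^{-1}\mathbf B^{\mathsf T}\succ0$. ∎

*Proof of Theorem 2 for the total-cost and step-cost problems.* Fix the system of Lemma 2.

**Step 1: a variant of PARTITION.** Given an instance of PARTITION, let $\mathcal H$ consist of the integers $(3^j-3)g$ and $(3^j-3)g+g_j$ for all $j$. These integers are distinct, their number is even, and one of them is $0$. Consider the equations

$$\sum_{h\in\mathcal H}\xi_h=0,\qquad\sum_{h\in\mathcal H}h\,\xi_h=0,\qquad\xi\in[-1,1]^{\mathcal H}.\tag{10}$$

They have a solution with entries $\pm1$ exactly when the instance is solvable. To see this, let $\xi_j,\xi'_j$ be the signs of the $j$th pair. Then (10) gives

$$g\sum_j3^j(\xi_j+\xi_j')+\sum_jg_j\xi_j'=0.$$

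Unless every $\xi_j+\xi'_j$ vanishes, the first term has modulus at least $6g$. The second has modulus at most $g$. Thus $\xi_j=-\xi_j'$ and $\sum_jg_j\xi'_j=0$. The converse is immediate.

No solution of (10) has exactly one entry in $(-1,1)$, since the other entries would sum to an odd integer. Hence, if the instance is unsolvable, every solution has at least two entries in $(-1,1)$.

**Step 2: the means and weights.** The matrices $ba^{\mathsf T}$ with $a,b\in\mathbb Z^n$ and $a^{\mathsf T}b=0$ span the traceless matrices. Indeed, they include $\mathbf e_k\mathbf e_l^{\mathsf T}$ and $(\mathbf e_k+\mathbf e_l)(\mathbf e_k-\mathbf e_l)^{\mathsf T}$ for $k\ne l$. The matrices $G_\ell G^{-1}$ span a space of dimension $\nu+1$ that contains $I$, so they define functionals of rank $\nu$ on the traceless matrices. We can therefore fix integer vectors $a_s\perp b_s$, for $s=1,\dots,\nu$, such that

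$$\text{the }(L+1)\times\nu\text{ matrix }\big[b_s^{\mathsf T}G_\ell G^{-1}a_s\big]_{\ell,s}\text{ has rank }\nu.\tag{11}$$

Fix an integer vector $v_0$ orthogonal to none of them, and change signs so that $a_s^{\mathsf T}v_0<0<b_s^{\mathsf T}v_0$. Let $v=\lambda v_0$, where $\lambda$ is a sufficiently large constant integer multiple of $\max\mathcal H$.

Index the initial components by $(s,\sigma)$ with $\sigma\in\{0,1\}$, and the desired components by $(s,h)$ with $h\in\mathcal H$. Give them the means

$$\mu^0_{(s,\sigma)}=G^{-1}(sv+\sigma a_s),\qquad\mu^d_{(s,h)}=sv+hb_s.$$

The means within each mixture are distinct, and $r=2\nu$, $t=\nu|\mathcal H|$.

Let $\mathcal E$ consist of all pairs $((s,\sigma),(s,h))$, together with the $\nu-1$ *bridges* $((s,0),(s+1,0))$. Let $\theta^\circ$ put mass $\bar\theta=1/|\mathcal E|$ on each pair in $\mathcal E$. Take $p^0$ and $p^d$ to be its marginals.

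For $i=(s,\sigma)$, $j=(s',h)$ and $\tau=s'-s$, define

$$\delta_{ij}=\tfrac12\tau(\tau-1)\|v\|^2+\tau\,(hb_{s'}-\sigma a_s)^{\mathsf T}v-\sigma h\,a_s^{\mathsf T}b_{s'}.$$

Expanding shows that

$$\delta_{ij}+\mu_j^{d\mathsf T}G\mu_i^0=\Big[\tfrac{s^2+s}{2}\|v\|^2+s\sigma a_s^{\mathsf T}v\Big]+\Big[\tfrac{s'^2-s'}2\|v\|^2+s'h\,b_{s'}^{\mathsf T}v\Big],\tag{12}$$

which is a function of $i$ plus a function of $j$. There are three cases.

- If $\tau=0$, then $\delta_{ij}=0$.
- If $\tau=1$, then $\delta_{ij}\ge\lambda(h+\sigma)-\sigma h|a_s^{\mathsf T}b_{s'}|$, and $\delta_{ij}=0$ when $h=\sigma=0$.
- Otherwise, $\delta_{ij}\ge\lambda^2-O(\lambda\max\mathcal H)$.

By the choice of $\lambda$, the matrix $\delta$ vanishes on $\mathcal E$ and is positive elsewhere.

The points $m_{ij}=G\mu_i^0+V\mu_j^d$, for $(i,j)\in\mathcal E$, are distinct. To prove this, take $(i,j),(i',j')\in\mathcal E$ and put $x=\mu_i^0-\mu_{i'}^0$ and $y=\mu_j^d-\mu_{j'}^d$. By (12),

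$$y^{\mathsf T}Gx=\delta_{ij'}+\delta_{i'j}\ge0.$$

If $Gx+Vy=0$, then $y^{\mathsf T}Vy\le0$. Hence $y=0$, and then $x=0$.

**Step 3: a polytope of plans.** Define

$$\gamma_\ell(\theta)=\sum_{i,j}\theta_{ij}\,c_\ell(\mu_i^0,\mu_j^d),\qquad\mathcal P=\{\theta\in\Theta:\ \gamma_\ell(\theta)\le\gamma_\ell(\theta^\circ),\ \ell=0,\dots,L\}.$$

Terms that depend on only one index have a constant sum on $\Theta$. By (12), therefore,

$$\sum_\ell\big(\gamma_\ell(\theta)-\gamma_\ell(\theta^\circ)\big)=2\langle\delta,\theta\rangle\ge0\qquad\text{for }\theta\in\Theta.\tag{13}$$

Every $\theta\in\mathcal P$ is thus supported on $\mathcal E$ and meets all $L+1$ inequalities with equality.

Now let $\theta\in\Theta$ be any plan supported on $\mathcal E$. Each bridge is a cut edge of the graph $\mathcal E$, so it carries mass $\bar\theta$. The other entries have the form

$$\theta_{(s,1),(s,h)}=\bar\theta(1+\xi_{s,h}),\qquad\theta_{(s,0),(s,h)}=\bar\theta(1-\xi_{s,h}),$$

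with $|\xi_{s,h}|\le1$ and $\sum_h\xi_{s,h}=0$. Every such array defines a plan, and

$$\gamma_\ell(\theta)-\gamma_\ell(\theta^\circ)=-2\bar\theta\sum_s\Big(\sum_hh\,\xi_{s,h}\Big)\,b_s^{\mathsf T}G_\ell G^{-1}a_s.$$

By (11), the plan lies in $\mathcal P$ exactly when each $\xi_{s,\cdot}$ solves (10). Its number of positive entries is $\nu-1+t$ plus the number of $\xi_{s,h}$ in $(-1,1)$. Step 1 gives the following alternative.

- If the instance is solvable, some point of $\mathcal P$ has $t+\nu-1<q^\star$ positive entries.
- If it is unsolvable, every point of $\mathcal P$ has at least $t+3\nu-1=q^\star$ positive entries.

**Step 4: the covariances and levels.** Let $0<\epsilon<1$, to be chosen below. Give every component the covariance $(\epsilon/C_0)I$. Here $C_0$ is a fixed integer, at least $2n$ times the largest operator norm of the forms $c_\ell$. For any coupling of $\rho_0$ and $\rho_d$ that mixes couplings of their components with weights $\theta$,

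$$\gamma_\ell(\theta)\le\mathbb E[c_\ell(x_0,y)]\le\gamma_\ell(\theta)+\epsilon.\tag{14}$$

Set $\kappa_\ell=\gamma_\ell(\theta^\circ)+\epsilon$ for $\ell=0,\dots,L$.

Given $\theta\in\mathcal P$, use the atoms $(i,j,I)$ with weights $\theta_{ij}$ and the input $U^\circ(x_0,y)$. By Proposition 3 and (14), this policy meets every level. A solvable instance therefore yields a YES instance at $q=q^\star-1$.

**Step 5: unsolvable instances.** Below, $C$ denotes a quantity that may change from line to line. It does not depend on $\epsilon$, and $\log C$ is bounded by a fixed polynomial in the size of the PARTITION instance.

Suppose the instance is unsolvable, and let $\pi\in\Pi_\infty$ satisfy $F_\ell(\pi)\le\kappa_\ell+\epsilon$ for all $\ell$. Take $y$, the labels and $\theta$ from Proposition 2. Summing over $\ell$ and using (8), (13) and (14) gives

$$\mathbb E\|U-U^\circ(x_0,y)\|_{\mathbf M}^2\le2(L+1)\epsilon.\tag{15}$$

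Each $\sqrt{\phi_\ell}$ is a seminorm of $(x_0,U,y)$. The triangle inequality therefore gives $\sqrt{\mathbb E[c_\ell]}\le\sqrt{F_\ell(\pi)}+C\sqrt\epsilon$. Together with (14), this yields

$$\gamma_\ell(\theta)\le\gamma_\ell(\theta^\circ)+C\sqrt\epsilon\quad\text{for all }\ell.$$

We use two standard facts about a nonempty polytope given by rational inequalities [18, Chapter 10]. A point that violates them by at most $\eta$ is within distance $2^{\mathrm{poly}}\eta$ of the polytope (Hoffman's bound). Every nonzero coordinate of a vertex has modulus at least $2^{-\mathrm{poly}}$. In both statements, poly is a polynomial in the encoding length.

Thus $\theta$ is within $C\sqrt\epsilon$ of a point of $\mathcal P$. That point is a convex combination of at most $rt+1$ vertices, and one of them has weight at least $1/(rt+1)$. By Step 3, this vertex has at least $q^\star$ positive entries. Consequently, once $\epsilon\le1/C$, at least $q^\star$ pairs $(i,j)\in\mathcal E$ have $\theta_{ij}\ge1/C$.

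Let $\mu_e^N$ be the mean of terminal component $e$. Jensen's inequality given $(\mathsf i,\mathsf e,\mathsf j)$, Lemma 2 and (15) give

$$\mathbb E\|\mu^N_{\mathsf e}-G\mu^0_{\mathsf i}-V\mu^d_{\mathsf j}\|^2\le\mathbb E\|x_N-Gx_0-Vy\|^2\le C\epsilon.$$

For each of the $q^\star$ pairs, some terminal mean therefore lies within $C\sqrt\epsilon$ of $m_{ij}$. The $m_{ij}$ are distinct rational vectors of polynomial bit length, so they are at least $1/C$ apart. For a suitable $\epsilon=2^{-\mathrm{poly}}$, it follows that $\rho_N$ has at least $q^\star$ components. The instance is thus a NO instance at $q=q^\star-1$, which proves NP-hardness.

Finally, $\theta^\circ\in\mathcal P$ even when PARTITION is unsolvable. By Step 4 and Theorem 1, the value over $\Pi_{q^\star}$ is then at most $\kappa_0$. The value over $\Pi_{q^\star-1}$ is at least $\kappa_0+\epsilon$. ∎

### B. The Choice $q=\max\{r,t\}$

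**Theorem 3.** *Fix $n\ge2$, $N\ge1$ and $m=n$, and consider the soft-constrained, total-cost or step-cost problem. From a PARTITION instance $g_1,\dots,g_t$ with $t\ge2$ and an integer $\Lambda\ge1$ in binary, one can construct in polynomial time a controllable instance with $r=2$ and identity covariances such that:*

1. *the value over $\Pi_{t+1}$ is at most $2$;*
2. *if PARTITION is solvable, the value over $\Pi_t$ is at most $2$;*
3. *otherwise, every feasible policy in $\Pi_t$ has objective greater than $2\Lambda$.*

*Hence $q=\max\{r,t\}$ can lose an arbitrarily large factor, and the value for this $q$ is NP-hard to approximate within any constant factor.*

*Proof.* Let $\Delta=6\Lambda g$. Set $A_k=I$ and $Q_k=0$ for all $k$. Set $B_k=0$ and $R_k=I$ for $k\ge1$, and

$$B_0=I,\qquad R_0=\operatorname{diag}\big(\Delta^2,(t\Delta)^{-2},1,\dots,1\big).$$

The penalty weight and all budgets equal $1$. The mixtures have

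$$p_i^0=\tfrac12,\quad\mu_i^0=(i-1)\mathbf e_1,\qquad p_j^d=g_j/g,\quad\mu_j^d=j\Delta\mathbf e_2.$$

Given $\theta\in\Theta$, use one branch for each positive entry $\theta_{ij}$, with $u_0=j\Delta\mathbf e_2$ and later inputs zero. Then $J\le1$ and $W_{\rm GMM}^2\le\frac12$. A vertex of $\Theta$ has at most $t+1$ positive entries, and a partition gives a plan with exactly $t$. This proves claims 1 and 2.

For claim 3, let $\pi\in\Pi_t$ be feasible with objective at most $2\Lambda$. In all three problems, $\mathbb E\|u_0\|_{R_0}^2\le2\Lambda$ and $W_{\rm GMM}^2\le2\Lambda$. Since $x_N=x_0+u_0$, Proposition 2 and Jensen's inequality give

$$\mathbb E\big|\mathbf e_1^{\mathsf T}\mu^N_{\mathsf e}-(\mathsf i-1)\big|^2\le\frac{2\Lambda}{\Delta^2},\qquad\mathbb E\big|\mathbf e_2^{\mathsf T}\mu^N_{\mathsf e}/\Delta-\mathsf j\big|^2\le\frac{2\Lambda}{\Delta^2}.$$

Call a triple $(i,e,j)$ *good* if both deviations are less than $\frac12$. By Markov's inequality, the other triples have total probability at most $16\Lambda/\Delta^2<1/(2g)$.

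In a good triple, $e$ determines $(i,j)$. Every $j$ occurs in a good triple, because $p_j^d\ge1/g$. There are at most $t$ values of $e$, so each $j$ occurs with exactly one initial index $\iota(j)$. The events $\{\mathsf i=1\}$ and $\{\iota(\mathsf j)=1\}$ agree on good triples. Hence

$$\Big|\frac12-\sum_{j:\,\iota(j)=1}\frac{g_j}g\Big|<\frac1{2g}.$$

The left side is an integer multiple of $1/(2g)$, so it is zero and PARTITION is solvable. ∎

For the soft-constrained problem with $r=2$, we have $t=q^\star-1$. Taking $\Lambda=2$, $\kappa_0=2$ and $\epsilon=1$ proves the remaining case of Theorem 2.

**Remark 3.** Both reductions rely on numbers written in binary, so they do not establish strong NP-hardness. They are also worst-case results. A particular instance may need far fewer than $q^\star$ components.

## VII. An Exactly Solvable Example

Consider the total-cost problem with $n=2$, $N=1$, $x_1=x_0+u_0$ and $R_0=\operatorname{diag}(1,\frac12)$. There is no state cost, and the budget is $20$. The initial means are $\pm(2,3)$ and the desired means are $\pm(6,-6)$. All weights are $\frac12$ and all covariances are $I$. Here $\max\{r,t\}=2$ and $q^\star=4$.

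With $u^\circ=\operatorname{diag}(\frac12,\frac23)(y-x_0)$ and $G=\operatorname{diag}(\frac12,\frac13)$, completing the square gives

$$\|u_0\|^2_{R_0}+\|x_1-y\|^2=\|u_0-u^\circ\|^2_{I+R_0}+\|y-x_0\|_G^2.$$

At the four pairs of means, the input $u^\circ$ gives the following values.

| Signs of the two means | $y-x_0$ | Control cost | Squared terminal error | Terminal mean |
|---|---|---|---|---|
| equal | $\pm(4,-9)$ | $22$ | $13$ | $\pm(4,-3)$ |
| opposite | $\pm(8,-3)$ | $18$ | $17$ | $\pm(2,-5)$ |

By Proposition 2 and Jensen's inequality, every policy in $\Pi_\infty$ has $\mathbb E[J]+W_{\rm GMM}^2\ge35$. The optimal value is therefore at least $15$, and giving each pair weight $\frac14$ attains it.

Equality forces $u_0=u^\circ$, with $y-x_0$ constant on each pair. It also forces $\mathbb E[J]=20$, which together with the marginals makes all four weights equal to $\frac14$. Every optimal terminal law thus has exactly four components.

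## VIII. Conclusion

For noise-free linear systems and policies under which $(x_0,x_N)$ is a GMM, the constrained steering problems of [1] reduce exactly to one SDP once $r+t-1+\min\{L,n^2-1\}$ terminal components are allowed. For every $n\ge2$ and every horizon, one component fewer makes the cost test for the three bilinear problems NP-hard. We leave open whether a horizon-independent bound holds under process noise, and whether a similar threshold exists for chance constraints.
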